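# Gradient Descent on a Linear Network Can Meta-Learn Every Efficient Regression Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initialization-based meta-learning stores everything it learns from past tasks in the starting point of gradient descent. Saunshi et al. (2020) showed that, for linear regression, the starting point of a two-layer linear network can store a subspace, while that of the convex model cannot. We determine what it can store when the network is deeper. For every regression algorithm that performs $s$ arithmetic operations on the sufficient statistics of the sample, we construct an initialization of a fully connected linear network of depth 24 from which gradient descent reproduces the algorithm's output. The step size is constant, all weights are trained on the squared loss, and the width and number of steps are polynomial in $s$ and the dimension. The converse also holds, so this characterizes the power of such networks up to polynomial factors. As a consequence, minimizing the MAML objective on polynomially many tasks competes with all algorithms of size $s$, and linear networks approach the Bayes risk for every bounded task distribution, sample size and noise level. The last property fails for two layers, for a bounded number of steps at bounded depth, and for gradient flow at any depth.

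## 1 Introduction

In meta-learning, data from many training tasks is used to reduce the number of samples needed on a new task. Methods such as MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) do so by learning only an initialization for gradient descent. Their potential is therefore limited by how much an initialization can say about a task distribution.

Saunshi et al. (2020) discovered that the answer depends on the parameterization, even when the hypothesis class is fixed. On regression tasks that share one direction in $\mathbb R^d$, the convex model needs $\Omega(d)$ samples from every initialization. A two-layer linear network, which represents the same predictors, needs only $O(1)$. Later analyses extended this from one direction to a subspace. But a task distribution can have much more structure than a subspace, and exploiting it may take a complicated estimator. How far can re-parameterization alone go?

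We show that it goes as far as computation allows. Our contributions are the following.

- We compile any regression algorithm of size $s$ into an initialization of a depth-24 linear network of polynomial width. Polynomially many steps of gradient descent then return the algorithm's output (Theorem 5.1). The algorithm need not fit the training data, or even reduce the training loss.
- We show that minimizing the empirical MAML objective of this network over polynomially many tasks competes with the best algorithm of size $s$ (Theorem 5.2). As $s$ grows, the risk tends to the Bayes risk (Corollary 5.3).
- We observe that the simulation is tight: polynomial-size linear networks and polynomial-size algorithms achieve the same risks (Proposition 7.1).
- We show that depth, a growing number of steps, and discrete steps are each needed (Theorem 4.1).

These results concern expressive power and sample complexity in exact real arithmetic. We do not bound the magnitude of the weights, and we do not claim that the MAML objective can be minimized efficiently.

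**Paper organization:** Section 2 reviews related work and Section 3 gives the setup. Lower and upper bounds are stated in Sections 4 and 5. Section 6 sketches the construction and Section 7 discusses its tightness. Full proofs are in the appendix.

## 2 Related Work

Following Saunshi et al. (2020), two-layer linear networks were shown to learn a shared subspace under MAML and ANIL (Collins et al., 2022a; Yüksel et al., 2024) and under FedAvg (Collins et al., 2022b). These works analyze a specific meta-training algorithm on a specific task structure. We allow any task structure, and study the minimizers of the meta-training objective.

Finn and Levine (2018) proved that one gradient step on a deep ReLU network can approximate any learning rule. Their network has a stack of effectively linear layers that records the data, followed by a nonlinear universal approximator that applies the rule. Its depth grows with the accuracy. Abbe and Sandon (2020) and Abbe et al. (2021) simulate efficient learning algorithms by gradient methods on specially designed nonlinear networks, and the latter show that gradient precision matters for this. The idea of placing a program in the initialization comes from these papers. In all of them a nonlinear forward pass executes the program. Our forward pass is linear in the input at all times, so the training dynamics must do the computing.

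Arnold et al. (2021) found that extra linear layers help MAML, and proposed that they act as a learned optimizer. Theorem 5.1 shows that this optimizer can be an arbitrary program. Our first step, which uses layers to set the learning rates of other layers, is in the spirit of their proposal and of the frozen layers of Lee and Choi (2018).

Work on implicit bias describes which interpolating solution gradient flow selects in linear networks, for particular families of initializations (Yun et al., 2021; Azulay et al., 2021). With noisy labels the best estimator generally does not interpolate. Warmuth et al. (2021) proved a lower bound for two-layer linear networks under arbitrary initialization, and noted that their rank argument does not extend easily to three layers. Theorem 4.1(a) is their argument, and part (b) builds on it.

## 3 Meta-Learning Setup

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for standard basis vectors, and $a[i]$ for a coordinate of $a$. The projection onto the unit ball is $\operatorname{clip}(\beta)=\beta/\max\{1,\|\beta\|\}$.

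### 3.2 Task distribution and excess risk

A task is a vector $v\in\mathbb R^d$ with $\|v\|\le1$. Its examples are $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(\langle v,x\rangle,\sigma^2)$, where $\sigma\ge0$. Tasks are drawn from an arbitrary distribution $\mu$. For a sample $S=(X,\mathbf y)$ of size $n$, let
$$H=\tfrac1nX^\top X,\qquad b=\tfrac1nX^\top\mathbf y,\qquad \ell_S(\beta)=\tfrac1{2n}\|X\beta-\mathbf y\|^2,$$
so that $-\nabla\ell_S(\beta)=b-H\beta$. We clip the final output of every algorithm, in both the lower and the upper bounds. The excess risk is
$$\mathcal E_n(\mathtt{Alg},\mu)=\mathbb E_{v\sim\mu}\,\mathbb E_S\,\|\operatorname{clip}(\mathtt{Alg}(S))-v\|^2 .$$
Its minimum over all algorithms is the Bayes risk $\mathcal E_n^*(\mu)$, attained by the posterior mean.

### 3.3 Initialization-based meta-learning

A fully connected linear network of depth $L$ and width $m$ has parameters $\theta=(W_1,\dots,W_L)$. It computes $x\mapsto W_L\cdots W_1x=\langle\beta(\theta),x\rangle$. The within-task algorithm is the one used by MAML.

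$\mathtt{GD}^{\eta,\tau}(S;\theta_0)$ – **GD for $\tau$ steps:** Iterate $\theta_{t+1}=\theta_t-\eta\nabla_\theta\,\ell_S(\beta(\theta_t))$ and return $\beta(\theta_\tau)$.

For $L=1$, this is the algorithm $\mathtt{GD}_{step}$ in the lower bound of Saunshi et al. (2020), which holds for all $\theta_0$, $\eta$ and $\tau$.

### 3.4 Learning algorithms as programs

A *program* of length $s$ is a sequence of $s$ operations. Each loads a real constant, or adds or multiplies two earlier values. The inputs are the entries of $(H,b)$, and $d$ designated values form the output $P(S)$. The restriction to $(H,b)$ is necessary, since gradient descent sees nothing else. It has no statistical cost, since $(H,b)$ is sufficient for $v$.

Divisions and comparisons that need only polynomially many bits of precision can be added at polynomial cost (Lemma C.5). Boolean gates are polynomials, so Boolean circuits applied to the outcomes of such comparisons are covered as well.

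## 4 Lower Bounds

**Theorem 4.1.** *Let $\mu$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. For every width, initialization and step size:*

*(a) if $L\le2$, then $\mathcal E_n(\mathtt{GD}^{\eta,\tau},\mu)\ge1-(2n+1)/d$ for all $\tau$;*

*(b) for every $L$, $\mathcal E_n(\mathtt{GD}^{\eta,\tau},\mu)\ge1-(n+1)(L+1)^\tau/d$.*

*Now let $\mu$ be uniform on $\{\pm w_*\}$ with $\|w_*\|=\sigma=1$, and let $n=1$.*

*(c) There is $c_d>0$ such that gradient flow on $\ell_S(\beta(\theta))$ has excess risk at least $\mathcal E_1^*(\mu)+c_d$, for every $C^1$ parameterization $\beta(\cdot)$, every initialization and every stopping rule.*

For $\sigma=1$, the first distribution can be learned from $O(\log d)$ samples (see Section 5). To match this, a network of bounded depth needs at least three layers and $\Omega(\log d)$ steps. Part (c) uses the instance of Saunshi et al. (2020), and shows that Bayes optimality cannot be reached in continuous time.

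## 5 Upper Bounds

Our main result turns a program into an initialization.

**Theorem 5.1.** *Let $\epsilon,\delta\in(0,1)$. There are a width $m$ and a number of steps $\tau$, both at most $\operatorname{poly}(s,d,\log n,\sigma,1/\delta,\log(1/\epsilon))$, with the following property. For every program $P$ of length at most $s$, there are a step size $\eta>0$ and an initialization $\theta_0$ of the linear network of depth 24 and width $m$ such that, for every task $v$,*
$$\Pr_S\Big[\;\|\mathtt{GD}^{\eta,\tau}(S;\theta_0)-P(S)\|\le\epsilon\,(1+\|P(S)\|)\;\Big]\ge1-\delta .$$

A meta-learner does not need to be told which program to use. Suppose it sees $T$ independent tasks from $\mu$, each with a sample $S_i$ of size $n$ and one more example $(x_i,y_i)$.

$\mathtt{ERM}$ – **Minimizing the MAML objective:** Return $(\hat\theta,\hat\eta)$ that minimizes, to within $\epsilon$ and over all initializations and step sizes,
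$$\frac1T\sum_{i=1}^T\big(\langle\operatorname{clip}(\mathtt{GD}^{\eta,\tau}(S_i;\theta)),x_i\rangle-y_i\big)^2 .$$

**Theorem 5.2.** *There are $m,\tau,T_0\le\operatorname{poly}(s,d,\log n,\sigma,1/\epsilon)$ such that, for every $\mu$ and every $T\ge T_0$, $\mathtt{ERM}$ on the network of depth 24 and width $m$ satisfies*
$$\mathbb E\;\mathcal E_n\big(\mathtt{GD}^{\hat\eta,\tau}(\cdot\,;\hat\theta),\mu\big)\le\inf_{P\text{ of length}\le s}\mathcal E_n(P,\mu)+3\epsilon ,$$
*where the expectation is over the training tasks.*

**Corollary 5.3.** *For every $\mu$, $n$ and $\sigma$, the infimum of $\mathcal E_n(\mathtt{GD}^{\eta,\tau}(\cdot\,;\theta_0),\mu)$ over $\eta$, $\tau$ and initializations of depth-24 linear networks equals $\mathcal E_n^*(\mu)$. For $s$ large enough, the expected excess risk of $\mathtt{ERM}$ is at most $\mathcal E_n^*(\mu)+4\epsilon$.*

**Remark.** As an example, let $\sigma=1$ and let $\mu$ be supported on $k$ vectors at pairwise distance at least 1. Consider the algorithm that returns the vector with the smallest training loss. A wrong vector $v'$ beats $v$ with probability at most $\mathbb E\,e^{-\|X(v-v')\|^2/8}\le(4/5)^{n/2}$. Given $X$, the differences of losses are Gaussian, so with high probability the comparisons need only logarithmic precision. Hence a network of polynomial size has new task sample complexity $O(\log(k/\epsilon))$. On $\{\pm w_*\}$ this is $O(\log(1/\epsilon))$. Saunshi et al. (2020) prove $\Omega(d/\epsilon)$ for the convex model on this instance, and $O(1/\epsilon)$ for Reptile with two layers.

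## 6 Proof Sketch

**Step 1: The initialization sets the learning rates.** Rescaling a hidden neuron does not change the predictor, but it changes the effective learning rates of the adjacent weights. With two layers per block, we can keep chosen blocks of weights trainable and nearly freeze everything else. The construction uses twelve blocks.

**Step 2: Computation travels on the front of a wave.** Suppose the predictor contains a term $\sum_tk_tk_{t+1}\,\bar e$, where $\bar e$ is a fixed vector, $k_0=1$, and the other $k_t$ start at zero. Then $k_t$ stays zero until step $t$. At that step it equals $c_0\cdots c_{t-1}$, where $c_t$ is the inner product of $\bar e$ with the negative gradient. Its later values are complicated, but they never catch up with the front. We keep all registers of the program on such a front. A trainable matrix records an outer product in one step and is read in the next, which provides multiplication. The same two matrices serve every instruction, so the depth does not grow with the program.

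**Step 3: The data is read from the gradients.** A small amount of ordinary gradient descent reveals $\gamma_0,H\gamma_0,\dots,H^d\gamma_0$, where $\gamma_0$ is the initial negative gradient. These vectors determine $(H,b)$.

**Step 4: The unknown scale is removed.** Every step multiplies all registers by a data-dependent number. We therefore store values as ratios, which makes the arithmetic exact. To control the common scale, we build a signal whose strength at step $t$ is $1-(1-c_0)^{t+1}$. This tends to 1 regardless of the data, and a Newton iteration can then bring the scale to 1.

**Step 5: The answer is written in the last step.** Until then the predictor barely moves. Writing a vector into the predictor creates a large unwanted term along $\bar e$. We write it through two branches, chosen so that the unwanted terms cancel.

## 7 Tightness of the Simulation

**Proposition 7.1.** *On a linear network of depth $L$ and width $m\ge d$, the algorithm $\mathtt{GD}^{\eta,\tau}(\cdot\,;\theta_0)$ is a program of length $O(\tau Lm^2)$.*

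*Proof.* Each step computes $\beta$, $b-H\beta$, and the layer gradients by $O(L)$ matrix–vector and outer products. ∎

Together with Theorem 5.1, this shows that a risk is achievable, to within $\epsilon$, by linear networks of polynomial size and running time exactly when it is achievable by programs of polynomial length. In particular, depth beyond 24 gives at most a polynomial saving. Also, any sample complexity lower bound for all such networks must hold for all efficient programs. Lower bounds that rest on the parameterization, as those for one and two layers do, cannot extend to depth 24.

## 8 Conclusions and Future Work

The gap between convex and non-convex meta-learning is as large as it could be. With the hypothesis class, loss and within-task algorithm held fixed, a constant number of linear layers lets the initialization encode any efficient estimator. Several questions remain.

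- **Depth:** the smallest depth for which Theorem 5.1 holds lies between 3 and 24.
- **Precision:** our weights come from nested limits and span a very large range. What can be encoded with polynomially many bits per weight?
- **Meta-training:** which structures beyond subspaces can Reptile, or gradient descent on the MAML objective, find efficiently?

## A Appendix Overview

Appendix B proves the lower bounds. Appendix C proves the upper bounds:

- C.1 reduces linear networks to block networks, and C.2 describes the samples on which the simulation works.
- C.3 defines the network, and C.4 computes its dynamics.
- C.5 proves the main results, and C.6 treats divisions and comparisons.

## B Lower Bound Proofs

*Proof of Theorem 4.1.* Suppose the output lies in a subspace of dimension at most $k$ that depends only on $X$. So does the clipped output. Since $v$ is independent of $X$ and $\mathbb E\,vv^\top=I_d/d$, the excess risk is at least $1-k/d$. Let $\mathcal X$ be the row space of $X$, which contains every gradient of $\ell_S$.

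(a) For $L=1$, the output lies in $\mathbb R\beta(\theta_0)+\mathcal X$. For $L=2$, let $\mathcal V=\mathbb R\,W_2(0)^\top+W_1(0)\mathcal X$. By induction, $W_2(t)^\top\in\mathcal V$ and $W_1(t)-W_1(0)\in\mathcal V\otimes\mathcal X$. The output thus lies in $W_1(0)^\top\mathcal V+\mathcal X$, which has dimension at most $2n+1$.

(b) For $j\le l$, let $\Psi_{j\to l}=W_l(0)\cdots W_{j+1}(0)$ and $\Psi_{l\to j}=\Psi_{j\to l}^\top$. Set $\mathcal V_0^0=\mathcal X$, $\mathcal V_L^0=\mathbb R$, and $\mathcal V_l^0=\{0\}$ otherwise. Define $\mathcal V_l^{t+1}=\sum_{j=0}^L\Psi_{j\to l}\mathcal V_j^t$.

We claim that $W_l(t)-W_l(0)\in\mathcal V_l^t\otimes\mathcal V_{l-1}^t$. Assume this at step $t$, and let $\gamma\in\mathcal X$. Expanding the products shows that the forward vector $W_l(t)\cdots W_1(t)\gamma$ and the backward vector $W_{l+1}(t)^\top\cdots W_L(t)^\top$ lie in $\mathcal V_l^{t+1}$. The update of $W_l$ is an outer product of the backward vector at $l$ and a forward vector at $l-1$, which proves the claim.

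The output is the backward vector at $l=0$. It lies in $\mathcal V_0^{\tau+1}$, whose dimension is at most $\sum_j\dim\mathcal V_j^\tau\le(n+1)(L+1)^\tau$.

(c) The posterior mean is $\hat v=w_*\tanh(y\langle w_*,x\rangle)$, and $\langle\hat v,x\rangle$ has the sign of $y$. Let $G=\max\{0,|\langle\hat v,x\rangle|-|y|\}/\|x\|$. This is positive when $|\langle w_*,x\rangle|>1$ and $y\neq0$ is small enough, so $\mathbb E\,G^2>0$.

The residual $\rho=\langle\beta,x\rangle-y$ satisfies $\dot\rho=-\|\nabla_\theta\langle\beta,x\rangle\|^2\rho$, so it never changes sign. On the event $y\langle\beta(\theta_0),x\rangle\le0$, we therefore have $\operatorname{sign}(y)\langle\beta,x\rangle\le|y|$ at all times. Clipping preserves this inequality, so $\|\operatorname{clip}(\beta)-\hat v\|\ge G$ on this event. The map $x\mapsto-x$ preserves $G$ and the law of $(x,y)$, and the event holds for at least one of $\pm x$. Hence the risk exceeds the Bayes risk by $\mathbb E\|\operatorname{clip}(\beta)-\hat v\|^2\ge\frac12\mathbb E\,G^2$. ∎

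## C Upper Bound Proofs

### C.1 Block networks

A *block network* has trainable matrices $\Theta_1,\dots,\Theta_k$, the last of which is a row. The input of block $j$ is a fixed linear function of $x$ and the outputs of earlier blocks. Its output is $\Theta_j$ times its input. The network outputs the output of block $k$ plus a fixed linear function of $x$ and the earlier outputs. We write this as $\langle\beta,x\rangle$.

Each trainable entry $\vartheta$ has a *rate*, and is updated by
$$\vartheta\leftarrow\vartheta+\operatorname{rate}(\vartheta)\,\langle\partial\beta/\partial\vartheta,\;b-H\beta\rangle .$$
Within a block, entry $(i,i')$ must have rate $(\chi_i\chi'_{i'})^2$ for some positive vectors $\chi,\chi'$. This allows arbitrary positive rates in a row or a column, and a uniform rate in a matrix.

**Lemma C.1.** *Fix a block network with $k$ blocks, its initial values, a number of steps $\tau$, and a compact set of pairs $(H,b)$. Its predictor after $\tau$ steps is a uniform limit, on this set, of maps $\mathtt{GD}^{\eta,\tau}(\cdot\,;\theta_0)$ for linear networks of depth $2k$. The width is at most $d$ plus the total input and output dimension of the blocks.*

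*Proof.* Layer $2j-1$ copies $x$ and the earlier block outputs, and computes the input of block $j$ on additional neurons. Layer $2j$ passes the copies on and applies $\Theta_j$. Layer $2k$ has only the output neuron. Call the resulting matrices $\tilde W_l$.

For positive diagonal matrices $Q_l$ with $Q_0=I_d$ and $Q_{2k}=1$, set $W_l=Q_l\tilde W_lQ_{l-1}^{-1}$. This preserves the predictor. By the chain rule, gradient descent on $W$ with step size $\eta$ is gradient descent on $\tilde W$ in which entry $(i,i')$ of layer $l$ has rate $\eta\,(Q_{l-1}[i']/Q_l[i])^2$.

For large $\Lambda$, take $\eta=\Lambda^{-3}$ and $Q_l=\Lambda^{-3l/2}\tilde Q_l$, where $\tilde Q_0=I_d$ and the other scales are as follows.

| Layer | Neuron | Entry of $\tilde Q$ |
|---|---|---|
| $2j-1$ | copy | $\Lambda^{3j-1}$ |
| $2j-1$ | input $i'$ of block $j$ | $\Lambda^{3j}\chi'_{i'}$ |
| $2j$ | output $i$ of block $j$ | $\Lambda^{3j}/\chi_i$ |
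| $2j$ | copy | $\Lambda^{3j+1}$ |

Taking $\chi=1$ in the last block gives $Q_{2k}=1$. The entries of each $\Theta_j$ now have their prescribed rates, and all other entries have rate $O(\Lambda^{-2})$. The iterates are polynomials in the rates and $(H,b)$, so they converge uniformly as $\Lambda\to\infty$. Layers can be padded to a common width by neurons with zero incoming and outgoing weights, which remain zero. ∎

### C.2 Regular samples

Let $C=64d(1+\sigma)/\delta^2$, $R=2C^2$ and $\bar e=e_1/(3C^3)$. The initial predictor will be close to $-Re_1$. With $d'=\min\{n,d\}$, define
$$\gamma_0=b+RHe_1,\qquad c=\langle\bar e,\gamma_0\rangle,\qquad \mathcal K=[\gamma_0,H\gamma_0,\dots,H^{d'-1}\gamma_0],\qquad \Delta=\det(\mathcal K^\top\mathcal K).$$

**Lemma C.2.** *There is $B=O(d^2\log(nC))$ such that, for every task, with probability at least $1-\delta$,*
$$\|H\|,\|b\|\le C,\qquad \frac1{3C^2}\le c\le1,\qquad 2^{-B}\le\Delta\le2^B .$$
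*We call such samples regular. For them,*
$$H=\Delta^{-1}(H\mathcal K)\operatorname{adj}(\mathcal K^\top\mathcal K)\,\mathcal K^\top,\qquad b=\gamma_0-RHe_1. \tag{1}$$

*Proof.* We have $\mathbb E\|H\|\le d$ and $\mathbb E\|b\|\le d(1+\sigma)$. The Chernoff bound for $\chi^2_n$ gives $\Pr[H_{11}\le1/C]\le\sqrt{e/C}$. So with probability at least $1-\delta/2$, we have $\|H\|,\|b\|\le C$ and $H_{11}\ge1/C$. Then $\gamma_0[1]\in[C,3C^3]$, which gives the bounds on $c$. Hadamard's inequality gives the upper bound on $\Delta$.

For the lower bound, write $\gamma_0=H(v+Re_1)+\sigma X^\top\varepsilon/n$, with $\varepsilon$ standard Gaussian. Then $\Delta$ is a polynomial of degree $k=2d'(d'+1)$ in $(X,\varepsilon)$. Rotate $\mathbb R^d$ so that $v+Re_1$, which has norm at least 1, is parallel to $e_1$. The top-degree part of $\Delta$ is then $\|v+Re_1\|^{2d'}n^{-k/2}$ times the Gram determinant of $X^\top Xe_1,\dots,(X^\top X)^{d'}e_1$.

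This determinant has integer coefficients. It is nonzero when $X^\top X$ has $d'$ distinct positive eigenvalues whose eigenvectors are not orthogonal to $e_1$. Top-degree coefficients are also coefficients in the monic Hermite basis, so $\|\Delta\|_{L^2}\ge n^{-k/2}$.

Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $p$ of degree $k$ in independent standard Gaussians satisfies $\Pr[|p|\le t\|p\|_{L^2}]=O(kt^{1/k})$. Hence $\Delta\ge2^{-B}$ with probability at least $1-\delta/2$.

Finally, the columns of $\mathcal K$ lie in the range of $H$, which has dimension at most $d'$. If $\Delta>0$ they form a basis of it, and (1) follows. ∎

### C.3 The network

Let $N=d(d+2)$. Let $i(0),\dots,i(N-1)$ list each coordinate of $\mathbb R^d$ exactly $d+2$ times in a row. The network runs $J>N$ *cycles* of two steps each, followed by two more steps, so $\tau=2J+2$. It has $D>N$ registers, numbered from 0.

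The first $N$ cycles read the data. Each later cycle $j$ has an *instruction*, consisting of fixed matrices $F_j,G_j^1,G_j^2\in\mathbb R^{D\times D}$ and vectors $a_j^1,a_j^2\in\mathbb R^D$. A fixed matrix $Z\in\mathbb R^{d\times D}$ selects the output registers. We will take $\alpha,\zeta>0$ small and $K_t,K_j',\kappa$ large.

The trainable variables are the following.

| Variables | Rate | Initial value |
|---|---|---|
| $z\in\mathbb R^d$ | $\alpha$ | $-Re_1$ |
| $p,q\in\mathbb R^{\{0,\dots,\tau\}}$ | $\zeta^{-1}$ | $e_0$ |
| $\omega_t\in\mathbb R$, $0\le t<2N$ | $\zeta^{-2}$ | 0 for even $t$, 1 for odd $t$ |
| machine variables | $\zeta^{-3}$ | $l_0=k_0=1$, $r_0=e_0$, all others 0 |
| $o^+,o^-\in\mathbb R^d$ | $\kappa^{-3}$ | 0 |

Each machine variable has a *level*, given below. The variables $o^\pm$ have level $\tau$.

| Machine variables | Range | Level |
|---|---|---|
| $l_t\in\mathbb R$ | $0\le t\le\tau-2$ | $t$ |
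| $k_t\in\mathbb R$ | $0\le t\le\tau-1$ | $t$ |
| $r_j\in\mathbb R^D$ | $0\le j\le J$ | $2j$ |
| $\lambda_j\in\mathbb R^D$, $\lambda_j'\in\mathbb R$ | $0\le j<N$ | $2j+1$ |
| $\bar r_j\in\mathbb R^D$ | $N\le j<J$ | $2j+1$ |
| $M^\nu_{jj'}\in\mathbb R^D$, $\nu=1,2$ | $N\le j,j'<J$ | $2\max\{j,j'\}+1$ |
| $f^\pm\in\mathbb R^d$, $g^\pm\in\mathbb R$ | | $\tau-1$ |
| $h^\pm\in\mathbb R$ | | $\tau$ |

Let $\Gamma$ be the adjacency matrix of the path on $\{0,\dots,\tau\}$. The vectors $\Gamma^ie_0$, $0\le i\le\tau$, form a triangular basis. So there is a vector $w$ with $\langle w,\Gamma^ie_0\rangle=(-1)^i/(i+1)$ for all these $i$. Define the following vectors in $\mathbb R^d$:
$$U=\langle w,p\rangle\bar e,\qquad E_+=\bar e,\qquad E_-=(1+p_\tau)\bar e,$$
$$V_0=\sum_{t<2N}K_tp_t\,\bar e,\qquad V_1=\sum_{t<2N}K_t\omega_tp_t\,\bar e+\sum_{j<N}\omega_{2j}\,e_{i(j)} .$$
For $N\le j<J$, let
$$A_j^\nu=l_{2j}+K_j'\langle a_j^\nu,\bar r_j\rangle,\qquad C_j^\nu=r_j+\frac{(2j+1)(2j+2)}{K_j'}(G_j^\nu)^\top r_{j+1}.$$
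The predictor is
$$\beta=z+\zeta\langle q,\Gamma p\rangle\bar e+\zeta^2V_1+\zeta^3(\mathrm{Read}+\mathrm{Run}+\mathrm{Load})+(1+q_\tau)Y_++Y_-, \tag{2}$$
where
$$\begin{aligned}
\mathrm{Read}&=\sum_{j<N}\Big[\Big\langle r_j+\frac{r_{j+1}}{K_{2j}K_{2j+1}},\lambda_j\Big\rangle V_0+\Big(r_j[0]+\frac{r_{j+1}[j+1]}{K_{2j}K_{2j+1}}\Big)\lambda_j'V_1\Big],\\
\mathrm{Run}&=\Big[\sum_{t<\tau-2}(t+1)l_tl_{t+1}+\sum_{N\le j<J}\big\langle(2j+1)r_j+(2j+2)F_j^\top r_{j+1},\,\bar r_j\big\rangle+\sum_{\nu,j,j'}\langle C_j^\nu,M^\nu_{jj'}\rangle A^\nu_{j'}\Big]U,\\
\mathrm{Load}&=\sum_{t<\tau-1}k_tk_{t+1}\,\bar e+\kappa\sum_\pm\langle Zr_J,f^\pm\rangle E_\pm,\\
Y_\pm&=\zeta^3\big((\tau-1)g^\pm l_{\tau-2}U+h^\pm k_{\tau-1}\bar e\big)+(g^\pm\pm\kappa^2h^\pm)\big(o^\pm+\langle o^\pm,f^\pm\rangle E_\pm\big).
\end{aligned}$$

This is a block network with twelve blocks, in the following order.

| Block | Shape and variables | Input or output |
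|---|---|---|
| 1 | column: $p$, $f^+$, $k_t$ for odd $t$ | input $\langle\bar e,x\rangle$ |
| 2 | row: $\omega$ | output $\langle V_1,x\rangle$ |
| 3 | column: all $\bar r_j$, $l_t$ for even $t$ | input $\langle U,x\rangle$ |
| 4 | column: all $\lambda_j$ | input $\langle V_0,x\rangle$ |
| 5 | column: all $\lambda_j'$ | input $\langle V_1,x\rangle$ |
| 6 | column: $f^-$ | input $\langle E_-,x\rangle$ |
| 7, 8 | matrices $M^1$, $M^2$ | input $(A_j^\nu\langle U,x\rangle)_j$ |
| 9, 10 | rows $o^+$, $o^-$ | input $x+f^\pm\langle E_\pm,x\rangle$ |
| 11 | row: $g^+$, $h^+$ | output $\langle Y_+,x\rangle$ |
| 12 | row: all remaining variables | output $\langle\beta-\zeta^2V_1-Y_+,x\rangle$ |

For the last block, note that each term of its output is one of its variables times a fixed linear function of $x$ and earlier outputs. Lemma C.1 therefore gives depth 24 and width $O(JD)$.

### C.4 Dynamics of the network

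We write $\vartheta(t)$ for the value of a variable after $t$ steps.

**Lemma C.3.** *A variable of level $t$ is zero before step $t$. For $t\ge1$, only monomials of (2) whose other leveled variables have level less than $t$ contribute to its value at step $t$.*

*Proof.* By inspection of (2), every monomial that contains a variable of level $t\ge1$ contains another variable of level at least $t-1$. Suppose all variables of level greater than $t'$ vanish at step $t'$. Then all variables of level greater than $t'+1$ have zero gradient at that step, and so vanish at step $t'+1$. This proves the first claim by induction. The second follows by applying the first at step $t-1$. ∎

Define
$$\gamma_t=(I-\alpha H)^t\gamma_0,\qquad \xi_t=\sum_{t'<t}\gamma_{t'},\qquad c_t=\langle\bar e,\gamma_t\rangle,\qquad \Pi_t=\prod_{t'<t}c_{t'},$$
$$u_t=(t+1)\,c_t\Big\langle w,\prod_{t'<t}(I+c_{t'}\Gamma)\,e_0\Big\rangle,\qquad \hat l_j=\prod_{t<2j}u_t .$$
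Starting from $\hat r_0=e_0$, let
$$\hat r_{j+1}=\Pi_{2j+1}\Pi_{2j+2}\big(\hat r_j+\xi_{2j}[i(j)]\,\hat r_j[0]\,e_{j+1}\big)\qquad(j<N), \tag{3}$$
$$\hat r_{j+1}=u_{2j}u_{2j+1}\Big(F_j\hat r_j+u_{2j}\hat l_j\sum_{\nu=1,2}\langle a_j^\nu,\hat r_j\rangle G_j^\nu\hat r_j\Big)\qquad(j\ge N). \tag{4}$$

**Lemma C.4.** *Fix $\alpha$, the instructions, $Z$, and a compact set of pairs $(H,b)$. The constants $K_t,K_j',\kappa,\zeta$ can be chosen so that $\beta(\tau)$ is arbitrarily close, uniformly on this set, to*
$$-Re_1+\alpha\xi_\tau+\Pi_\tau^2\,c_{\tau-2}\,c_{\tau-1}\,u_{\tau-2}\,\hat l_J\,Z\hat r_J. \tag{5}$$

*Proof.* We take a sequence of limits. In each one the error is a polynomial in $(H,b)$ and the vanishing parameter, so convergence is uniform. The constants are then chosen in the reverse order of the limits.

**Step 1: $\zeta\to0$.** By Lemma C.3, $o^\pm(t)=0$ for $t<\tau$. So during the $\tau$ updates, terms containing $o^\pm$ affect neither the predictor nor the gradient of any other variable. In the remaining terms, a variable of rate $\zeta^{-i}$ always appears with a factor $\zeta^{i'}$, where $i'\ge i$. Hence all iterates through step $\tau$ are polynomials in $\zeta$, and we may set $\zeta=0$ in them.

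At $\zeta=0$ we have $\beta(t)=z(t)$ for $t<\tau$. The negative gradient is then $\gamma_t$, and $z(\tau)=-Re_1+\alpha\xi_\tau$. Also,
$$p(t)=q(t)=\prod_{t'<t}(I+c_{t'}\Gamma)\,e_0 .$$
Thus $p_t$ and $q_t$ vanish before step $t$ and equal $\Pi_t$ at step $t$, and $\langle U(t),\gamma_t\rangle=u_t/(t+1)$.

The variables $\omega_t$ follow the gradient of $V_1$ alone. Up to step $t$, the value of $\omega_t$ does not depend on any $K_{t'}$. We have $\omega_{2j}(2j)=\xi_{2j}[i(j)]$ and $\omega_{2j+1}(2j+1)=1$. For $t<2N$, the numbers $v_t^0=\langle V_0(t),\gamma_t\rangle$ and $v_t^1=\langle V_1(t),\gamma_t\rangle$ therefore satisfy
$$v_t^0=K_t\Pi_{t+1}+\cdots,\qquad v_t^1=K_t\Pi_{t+1}\,\omega_t(t)+\cdots, \tag{6}$$
where the omitted terms do not depend on $K_{t'}$ for $t'\ge t$.

**Step 2: Values on the front.** We apply the second part of Lemma C.3, writing $r_j^*=r_j(2j)$. First, $l_{2j}(2j)=\hat l_j$ and $k_t(t)=\Pi_t$.

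For $j<N$, we have $\lambda_j(2j+1)=v^0_{2j}r_j^*$ and $\lambda_j'(2j+1)=v^1_{2j}r_j^*[0]$. Hence
$$r^*_{j+1}=\frac{v^0_{2j}v^0_{2j+1}\,r_j^*+v^1_{2j}v^1_{2j+1}\,r_j^*[0]\,e_{j+1}}{K_{2j}K_{2j+1}}. \tag{7}$$

For $j\ge N$ and $N\le j'\le j$, we have
$$\bar r_j(2j+1)=u_{2j}r_j^*,\qquad M^\nu_{jj'}(2j+1)=\frac{u_{2j}}{2j+1}A^\nu_{j'}(2j)\,r_j^* .$$
Hence
$$r^*_{j+1}=u_{2j}u_{2j+1}\Big(F_jr_j^*+\sum_\nu\frac{\sum_{N\le j'\le j}A^\nu_{j'}(2j)\,A^\nu_{j'}(2j+1)}{K_j'}\,G_j^\nu r_j^*\Big). \tag{8}$$
Here $A^\nu_j(2j)=\hat l_j$ and $A^\nu_j(2j+1)=l_{2j}(2j+1)+K_j'u_{2j}\langle a_j^\nu,r_j^*\rangle$.

Every monomial involving $K_j'$ contains two variables of level at least $2j+1$. So no variable depends on $K_j'$ through step $2j+1$. The fraction in (8) thus equals
$$u_{2j}\hat l_j\langle a_j^\nu,r_j^*\rangle+\frac{\text{terms independent of }K'_j,\dots,K'_{J-1}}{K_j'}. \tag{9}$$

**Step 3: $\kappa\to\infty$.** Since $p_\tau=q_\tau=0$ before step $\tau$, the $+$ and $-$ copies of $f,g,h,o$ agree through step $\tau$. We drop the superscripts. Lemma C.3 gives
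$$f(\tau-1)=\kappa c_{\tau-2}Zr_J^*,\qquad g(\tau-1)=u_{\tau-2}\hat l_J,\qquad h(\tau)=\Pi_\tau,$$
$$o(\tau)=\kappa^{-3}g(\tau-1)\big(\gamma_{\tau-1}+c_{\tau-1}f(\tau-1)\big).$$
Through step $\tau-1$, only $f$ depends on $\kappa$. So $g(\tau)=O(1)$, $f(\tau)=O(\kappa)$ and $o(\tau)=O(\kappa^{-2})$. Evaluating (2) at step $\tau$, with $\Pi=\Pi_\tau$,
$$\begin{aligned}
\beta-z&=(1+\Pi)(g+\kappa^2\Pi)\big(o+\langle o,f\rangle\bar e\big)+(g-\kappa^2\Pi)\big(o+(1+\Pi)\langle o,f\rangle\bar e\big)\\
&=\kappa^2\Pi^2o+g\big((2+\Pi)o+2(1+\Pi)\langle o,f\rangle\bar e\big).
\end{aligned}$$
The second term is $O(1/\kappa)$. So $\beta(\tau)$ tends to (5) with $r_J^*$ in place of $\hat r_J$.

**Step 4: The remaining limits.** Send $K'_{J-1},\dots,K'_N$ to infinity, in this order. By (9), this turns (8) into (4). Then send $K_{2N-1},\dots,K_0$ to infinity, in this order. By (6), this turns (7) into (3). ∎

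### C.5 Proof of main results

*Proof of Theorem 5.1.* By Lemmas C.1, C.2 and C.4, it suffices to choose the instructions and $\alpha$ so that (5) is within $\frac\epsilon2(1+\|P(S)\|)$ of $P(S)$ on all regular samples.

**Step 1: Reading the data.** By (3), $\hat r_N$ equals $\prod_{t=1}^{2N}\Pi_t$ times the vector with 1 in register 0, $\xi_{2j}[i(j)]$ in register $j+1$ for $j<N$, and zeros elsewhere.

Let $\Phi=I-\alpha H$. The $(k+1)$-th forward difference of the sequence $j\mapsto\xi_{2j}$ is
$$(-\alpha H)^k(I+\Phi)^{k+1}\Phi^{2j}\gamma_0 .$$
After division by $2^{k+1}(-\alpha)^k$, this tends uniformly to $H^k\gamma_0$ as $\alpha\to0$. Each coordinate was read $d+2$ times in a row. So a single matrix $F_N$, with $G_N^\nu=0$, can replace the readings by these normalized differences for $k=0,\dots,d$, while keeping register 0.

No other instruction will depend on $\alpha$. Expression (5) is a polynomial in $\hat r_{N+1}$, $\alpha\xi_\tau$ and the numbers $c_t,u_t$, all of which converge uniformly as $\alpha\to0$. We may therefore work in this limit. There $c_t=c$, and the choice of $w$ gives
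$$u_t=(t+1)\,c\sum_{i=0}^t\binom ti\frac{(-c)^i}{i+1}=1-(1-c)^{t+1}\in(0,1].$$

**Step 2: The instruction set.** Describe the state at cycle $j$ by the *contents* $\varphi=\hat r_j/\hat r_j[0]$ and the *scale* $\psi=\hat l_j\hat r_j[0]$. After cycle $N$, the contents are $1,\gamma_0,H\gamma_0,\dots,H^d\gamma_0$ and zeros. Write $u=u_{2j}$ and $u'=u_{2j+1}$. Recursion (4) provides three instructions, where unspecified matrices are zero.

- *Linear.* If $F$ preserves register 0, then $\varphi\mapsto F\varphi$ and $\psi\mapsto(uu')^2\psi$. This covers constants, sums and waiting.
- *Multiply and divide.* Let register $k$ be zero and $\varphi[i_1]\in(0,1]$. Take $a^1=e_{i_1}$, $G^1=I$, $a^2=e_{i_2}$ and $G^2=e_ke_{i_3}^\top$. Register $k$ becomes $\varphi[i_2]\varphi[i_3]/\varphi[i_1]$, the other contents are unchanged, and $\psi\mapsto u^3u'^2\psi^2\varphi[i_1]$. The choice $i_1=0$ gives a product.
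- *Rescale.* Take $F=2I$, $a^1=e_0$ and $G^1=-I$. The contents are unchanged and $\psi\mapsto(uu')^2\psi(2-u\psi)$.

All three act exactly on the contents, and all keep $\psi$ in $(0,1]$.

**Step 3: Controlling the scale.** Let $\epsilon'=\epsilon/(40R)$. We first wait at least $3C^2\log(1/\epsilon')$ cycles, after which $u_t\ge1-\epsilon'$.

Waiting does not make the scale too small. With $\varrho=1-c$, the inequality $1-\varrho^i\ge i\varrho^{i-1}c$ gives
$$-\log\prod_{t\ge1}(1-\varrho^t)=\sum_{i\ge1}\frac{\varrho^i}{i(1-\varrho^i)}\le\frac1c\sum_{i\ge1}\frac1{i^2}\le\frac2c .$$
So $\psi\ge c^{N(2N+1)}e^{-4/c}$, however long we wait. Choose $B'=\operatorname{poly}(d,C,B)$ so that $2^{-B'}$ is at most this bound on all regular samples, and also at most $\frac12\min\{2^{-2B},1/(3C^2)\}$.

After the wait, a rescaling maps $\psi$ to at least $(1-4\epsilon')\psi(2-\psi)$. If $\psi\le\frac12$, it grows by a factor of at least $1.4$. If $\psi\ge\frac12$, the gap $1-\psi$ becomes at most $\frac12(1-\psi)+4\epsilon'$. Hence a run of $O(B'+\log(1/\epsilon'))$ rescalings takes any $\psi\ge2^{-B'}$ into $[1-9\epsilon',1]$. We insert such a run after the wait and after every instruction of Step 4.

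**Step 4: Running the program.** We compute the following, in order.

1. The pair $(H,b)$, by (1). The determinant and adjugate have programs of length $\operatorname{poly}(d)$ (Berkowitz, 1984). There is one division, by $2^{-B}\Delta\in[2^{-2B},1]$.
2. The vector $P(S)$.
3. The number $c^{-(2\tau+2)}$, by one division by $c$ and $O(\log\tau)$ products.
4. The vector $c^{-(2\tau+2)}(P(S)+Re_1)$, in the registers selected by $Z$.

Each instruction starts with $\psi\ge1-9\epsilon'$ and ends with $\psi\ge2^{-B'}$, so the rescalings apply. The number of cycles needed is at most $(s+\log\tau)\cdot\operatorname{poly}(d,C,B,\log(1/\epsilon))$. We can therefore fix $\tau$ to be a power of two of polynomial size, independent of $P$, and spend all spare cycles in the wait. The number of registers is also polynomial.

Expression (5) now equals $-Re_1+u_{\tau-2}\psi\,(P(S)+Re_1)$, with $u_{\tau-2}\psi\in[1-10\epsilon',1]$. Its distance from $P(S)$ is at most
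$$10\epsilon'(\|P(S)\|+R)\le\tfrac\epsilon4(1+\|P(S)\|).$$
A small enough $\alpha>0$ adds an error of at most $\epsilon/4$. ∎

*Proof of Theorem 5.2.* We have $\|\operatorname{clip}(a)-\operatorname{clip}(a')\|\le2\|a-a'\|/\max\{1,\|a'\|\}$. On the unit ball, the loss $\|\cdot-v\|^2$ is 4-Lipschitz and at most 4. Apply Theorem 5.1 with accuracy $\epsilon/32$ and failure probability $\epsilon/8$. For every program $P$ of length at most $s$, some pair $(\theta,\eta)$ then has excess risk at most $\mathcal E_n(P,\mu)+\epsilon$.

Each summand of the MAML objective has expectation $\sigma^2$ plus the excess risk. It remains to bound the expected uniform deviation of the objective by $\epsilon/2$.

The output $\beta(\theta_\tau)$ is a polynomial of degree $2^{O(\tau)}$ in $(\theta,\eta,H,b)$. Whether a summand exceeds a threshold $t^2$ is therefore a Boolean combination of $O(1)$ polynomial inequalities of degree $2^{O(\tau)}$. A class with $k$ real parameters that is defined by $O(1)$ inequalities of degree $k'$ has VC dimension $O(k\log(2k'))$ (Goldberg and Jerrum, 1995, Theorem 2.2). So the subgraphs of our losses have VC dimension $V=O(m^2\tau)$.

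For such a class with envelope $\mathcal F$, the expected uniform deviation over $T$ independent samples is $O(\|\mathcal F\|_{L^2}\sqrt{V/T})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The losses are continuous in $(\theta,\eta)$, so the supremum is measurable. Here $\mathcal F=(\|x\|+|y|)^2$ has $L^2$ norm $O(d+\sigma^2)$. Thus $T_0=O\big((d+\sigma^2)^2m^2\tau/\epsilon^2\big)$ suffices. ∎

*Proof of Corollary 5.3.* The pair $(H,b)$ is sufficient for $v$. For $\sigma>0$ this follows from the form of the likelihood. For $\sigma=0$, the pair determines the Gram matrix of $(X,\mathbf y)$, and the law of $(X,\mathbf y)$ given $v$ is invariant under orthogonal maps of $\mathbb R^n$.

The posterior mean is therefore a measurable function of $(H,b)$ with values in the unit ball. By the theorems of Lusin and Weierstrass, it is a limit in probability of polynomial maps, and each of these is a program. The clipped loss is bounded, so their excess risks tend to $\mathcal E_n^*(\mu)$. Theorem 5.2 now gives both claims. ∎

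### C.6 Divisions and comparisons

**Lemma C.5.** *Let $P$ have $s$ operations, which may include division and $\operatorname{sign}$. For $B_0\ge1$, call $S$ well conditioned if, on input $S$, all values of $P$ have magnitude at most $2^{B_0}$, and all divisors and arguments of $\operatorname{sign}$ have magnitude at least $2^{-B_0}$. There is a program of length $O(s(sB_0+\log(d/\epsilon)))$ whose output is within $\epsilon$ of $P(S)$ on every well-conditioned $S$.*

*Proof.* We use the standard Newton iterations. Let $2^{-B_0-1}\le|a|\le2^{B_0+1}$.

For $1/a$, start from $z=2^{-2B_0-2}a$ and iterate $z\mapsto z(2-az)$. The residual $1-az$ starts in $[0,1-2^{-4B_0-4}]$ and is squared at each iteration.

For $\operatorname{sign}(a)$, start from $z=2^{-B_0-1}a$ and iterate $z\mapsto z(3-z^2)/2$. This preserves the sign and keeps $|z|\le1$. It multiplies $|z|$ by at least $11/8$ while $|z|\le\frac12$, and afterwards multiplies $1-|z|$ by at most $3/4$.

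In both cases, $O(B_0+k)$ iterations give error $2^{-k}$. Each operation of $P$ is $2^{O(B_0)}$-Lipschitz within distance $2^{-B_0-1}$ of its exact arguments. By induction over the operations, all errors are at most $2^{O(sB_0)-k}$. So $k=O(sB_0+\log(d/\epsilon))$ suffices. ∎
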